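# THE MINIMAX RISK FOR A HÖLDER DENSITY AT A POINT UNDER MURTHY'S CONDITION ON THE JUMPS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Murthy [10] extended Parzen's [12] window estimators to distributions which have, besides a density $f$, jumps $S_i$ at points $x_i$. His proof of consistency at $x_0$ rests on the convergence of $\sum S_i/|x_i-x_0|$. We ask how accurately $f(x_0)$ can be estimated under this condition by any method whatever. Throughout, there is no singular continuous part.

Let $f$ range over a Hölder ball of order $s>0$, and let the series be at most $C$. We show that the minimax mean absolute error is asymptotic to $C/(4\log n)$, whatever the value of $s$. It is attained by a truncated window of the shape $1/|y|$, while no fixed window is even uniformly consistent.

We also treat the stronger condition $\sum S_i^\alpha/|x_i-x_0|\le C$ with $0<\alpha<1$. For $\alpha\le(s+1)/(2s+1)$ the classical order $n^{-s/(2s+1)}$ is retained. For larger $\alpha$ the risk is asymptotic to a constant times $n^{-(1-\alpha)}(\log n)^{-(2-\alpha)}$. The constant is determined exactly in terms of an extremal problem for entire functions, though not in closed form. Finally, we assume only that $f$ is continuous at $x_0$ and replace $1/|y|$ in Murthy's series by an even, positive, continuous weight $W(y)$. A consistent estimator then exists if and only if $W$ is not integrable at the origin.

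The closest recent results known to us are the following. Saha and Ramdas [15] discard repeated observations. They obtain consistency in integrated error for countably many jumps, and a rate when the jumps are finite in number and not too small. Liu and Gao [9] find the pointwise rate $n^{-s/(2s+1)}\vee\epsilon^{s/(s+1)}$ under arbitrary contamination of mass $\epsilon$. This does not tend to zero when, as here, the jumps may carry a fixed mass. A bound on the $\alpha$th powers of jumps also governs the rate for volatility estimation in Jacod and Reiss [5].

**1. A class of distributions and the risk at a point of continuity.** Take $x_0=0$, and let $X_1,\dots,X_n$ be independent with distribution

$$F(x)=\int_{-\infty}^x f(y)\,dy+\sum_{x_i\le x}S_i,\tag{1.1}$$

where the $x_i$ are distinct and different from $0$. Fix $s,L,C>0$ and $0<\alpha\le1$, and let $\ell$ be the largest integer strictly less than $s$. Write $f\in\Sigma(s,L)$ if $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}$ for all real $x,y$. Let $\mathcal F$ consist of the distributions (1.1) with

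$$f\in\Sigma(s,L),\qquad \sum_i S_i^\alpha/|x_i|\le C.\tag{1.2}$$

Murthy's series is the case $\alpha=1$. Our object is

$$R_n=\inf_{T_n}\ \sup_{F\in\mathcal F}E\,|T_n-f(0)|,$$

where the infimum is over all estimators. The letter $c$ denotes varying positive constants which do not depend on $n$, on $F$, or on the variables $t,m$ used below.

For $0\le j\le\ell$, let $Q_j$ be a polynomial on $[-1,1]$, extended by zero, such that for $0\le i\le\ell$ the integral $\int y^iQ_j(y)\,dy$ is $1$ if $i=j$ and $0$ otherwise. By Taylor's formula, $f^{(j)}(x)/j!$ differs from $\int Q_j(y)f(x+y)\,dy$ by at most $c$. Since $\int f\le1$, the functions $f,\dots,f^{(\ell)}$ are bounded uniformly over $\mathcal F$.

We next define the constant in the risk. Let $\frac12<\alpha<1$ and $\beta=2(1-\alpha)$. Let $\mathcal E$ be the class of even entire functions $H$, real on the real axis, such that $H(0)=1$ and $|H(z)|\le Me^{|\operatorname{Im}z|}$ for some $M$. Put

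$$H^+=\sup_{u>0}u^\beta H(u),\qquad H^-=-\inf_{u>0}u^\beta H(u),\qquad \kappa_\alpha=\inf_{H\in\mathcal E}(H^++H^-).\tag{1.3}$$

Both $H^+$ and $H^-$ are non-negative. We set $\kappa_1=1$.

The choice $H(u)=\sin u/u$ shows that $\kappa_\alpha\le2$. Conversely, if $H^\pm$ are finite, then $|H|$ attains its maximum $M_0\ge1$ on the real line at some $u_0\ge0$. Bernstein's inequality gives $|H''|\le M_0$, so $|H(u_0+1)|\ge\frac12$. Thus $\frac12\le\kappa_\alpha\le2$.

Finally put

$$\alpha_0=\frac{s+1}{2s+1},\qquad \gamma=\alpha-\frac{1-\alpha}{s}.$$

Then $\alpha>\alpha_0$ if and only if $\gamma>1-\alpha$. In that case define

$$D=\int_{1-\alpha}^{\gamma}v^{1-\alpha}\,dv,\qquad A_n=\frac{\kappa_\alpha C}{4D\,(4n\log n)^{1-\alpha}\log n}.\tag{1.4}$$

For $\alpha=1$ this is $A_n=C/(4\log n)$. Sections 2 to 4 show that $R_n\sim A_n$ whenever $\alpha>\alpha_0$.

**2. A harmonic window for Murthy's series.** Let $\alpha=1$. We first note that the estimator $f_n(0)=(B_n/n)\sum K(B_nX_j)$ of [10], with a fixed window $K$ and $B_n\to\infty$, is not uniformly consistent. Choose $u>0$ with $K(u)>0$. Multiply a fixed density in $\Sigma(s,L)$ by $1-S$, and add a jump $S=Cu/B_n$ at $u/B_n$. For large $n$ this gives a member of $\mathcal F$. The value $f(0)$ changes by $o(1)$, but the mean of $f_n(0)$ is multiplied by $1-S$ and then increased by $CuK(u)$. The maximal risk therefore stays away from zero.

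The remedy is to make $|y|$ times the window uniformly small. Put

$$r=n^{-1}\log n,\qquad h=e^{-\sqrt{\log n}},\qquad Z=2\log(h/r).$$

Let $k(y)=1/(Z|y|)$ for $r\le|y|\le h$, and $k(y)=0$ otherwise, so that $\int k=1$. Consider

$$T_n=\frac1n\sum_jk(X_j)-\frac{C}{2Z}.\tag{2.1}$$

We have $\int kf=f(0)+O(h^{\min(s,1)})$ and $0\le\sum S_ik(x_i)\le C/Z$. Moreover

$$\operatorname{Var}T_n\le\frac{2\sup f+C}{nrZ^2}\le\frac{c}{Z^2\log n}.$$

Since $Z\sim2\log n$,

$$\sup_{\mathcal F}E|T_n-f(0)|\le(1+o(1))\,\frac{C}{4\log n}.\tag{2.2}$$

The estimator (2.1) requires no knowledge of $s$ or $L$.

**3. Weights for tied observations and the upper bound for $\alpha<1$.** Let $m_j$ be the number of other observations equal to $X_j$. Almost surely $m_j=0$ unless $X_j$ is a point of jump. Given $X_j=x_i$, the law of $m_j$ is binomial $(n-1,S_i)$.

The total of $|k(X_j)|/n$ over the untied observations which fall at points of jump has mean

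$$\sum_iS_i(1-S_i)^{n-1}|k(x_i)|\le c\,n^{\alpha-1}\sup_y|yk(y)|\tag{3.1}$$

for any function $k$. This follows from (1.2) and $p^{1-\alpha}(1-p)^{n-1}\le cn^{\alpha-1}$.

This settles the case $\alpha\le\alpha_0$. Take $h=n^{-1/(2s+1)}$ and, discarding ties as in [15], use $(nh)^{-1}\sum Q_0(X_j/h)1(m_j=0)$. The continuous part gives an error $O(h^s+(nh)^{-1/2})$, and (3.1) adds $O(n^{\alpha-1})$. Hence

$$R_n\le c\,n^{-s/(2s+1)}\qquad(\alpha\le\alpha_0).\tag{3.2}$$

For $\alpha_0<\alpha<1$ we keep the tied observations and give them oscillating weights. These cancel most of the contribution of the jumps which happened to be observed only once. The device descends from Good and Toulmin [4]; compare [11] and the polynomial approximation methods of [6] and [16].

Fix $0<\rho<1$ and $H\in\mathcal E$ with $H^\pm$ finite. For $t\ge1$ define $w_t(m)$ by

$$\sum_{m\ge0}w_t(m)\frac{z^m}{m!}=e^{\rho z}H\big(2\sqrt{\rho tz}\big).\tag{3.3}$$

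The right side is entire because $H$ is even, and $w_t(0)=1$. For example, $H(u)=\sin u/u$ gives $w_t(m)=\rho^mL_m^{(1/2)}(t)/L_m^{(1/2)}(0)$ in terms of Laguerre polynomials. Let $G_t(p)$ be the mean of $w_t(m)$ when $m$ is binomial $(n-1,p)$.

LEMMA 1. *With $q=(1+\rho)/2$,*

$$(m+1)|w_t(m)|\le c\,q^me^{t/2}.\tag{3.4}$$

*Moreover, uniformly in $1\le t\le\log n$ and $0<p\le1$,*

$$-H^--o(1)\le(4\rho tnp)^{1-\alpha}G_t(p)\le H^++o(1).\tag{3.5}$$

PROOF. Write $\rho z=(a+ib)^2$. The modulus of the right side of (3.3) is at most

$$M\exp\big(\rho|z|-2b^2+2\sqrt t\,|b|\big)\le Me^{\rho|z|+t/2}.$$

For $m\ge1$, Cauchy's estimate on $|z|=m/\rho$ and the inequality $m!\le e\,m^{m+1/2}e^{-m}$ give $|w_t(m)|\le eM\sqrt m\,\rho^me^{t/2}$. This proves (3.4).

Put $\lambda=(n-1)p$. If $\lambda>\log^2n$, then (3.4) gives $|G_t(p)|\le c\sqrt n\,e^{-(1-q)\log^2n}$, and (3.5) follows.

Suppose $\lambda\le\log^2n$. By Le Cam's inequality [8], the binomial probabilities and the Poisson probabilities with mean $\lambda$ differ by at most $2(n-1)p^2$ in the sum of absolute values. Hence (3.3) and (3.4) give

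$$G_t(p)=e^{-(1-\rho)\lambda}H(u)+O(n^{-1/2}\log^4n),\qquad u=2\sqrt{\rho t\lambda}.$$

Now $(4\rho tnp)^{1-\alpha}=\{n/(n-1)\}^{1-\alpha}u^\beta$, and this quantity is $O(\log^3n)$. Thus (3.5) follows from (1.3). ∎

The degree of oscillation $t$ which the variance permits depends on the distance from the origin, and the window must be adjusted to it. Fix $\epsilon>0$ with $3\epsilon<\gamma-(1-\alpha)$, and put

$$r=n^{1-2\alpha+\epsilon},\qquad h=n^{-(1-\alpha)/s-2\epsilon},\qquad h_1=n^\epsilon h,\qquad t(y)=\rho\log(n^\alpha|y|).$$

For large $n$ we have $1\le t(y)\le\log n$ on $r\le|y|\le h$. Let $k$ vanish outside this set, and on it let

$$k(y)=\frac{t(y)^{1-\alpha}}{Z|y|},\qquad Z=2\rho^{1-\alpha}(\log n)^{2-\alpha}\int_{1-\alpha+\epsilon}^{\gamma-2\epsilon}v^{1-\alpha}\,dv.\tag{3.6}$$

Then $\int k=1$ and $k(y)\le c/|y|$. To remove the moments $b_j=\int y^jk(y)\,dy$, put

$$k_1(y)=-\sum_{j=1}^\ell b_jh_1^{-j-1}Q_j(y/h_1).$$

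Since $|b_j|\le h^j$, we have $|k_1|\le cn^{-\epsilon}/h_1$, and $k_1$ vanishes outside $[-h_1,h_1]$. The function $k+k_1$ has integral $1$, and its moments of orders $1,\dots,\ell$ are zero. The estimator is

$$T_n=\frac1n\sum_j\Big\{k(X_j)\,w_{t(X_j)}(m_j)+k_1(X_j)1(m_j=0)\Big\}-\frac{C(H^+-H^-)}{2Z(4\rho n)^{1-\alpha}},\tag{3.7}$$

where the first product is read as zero when $k(X_j)=0$. We split the average in (3.7) into three parts.

The observations from the continuous part contribute an average of independent terms with mean $\int(k+k_1)f$. This mean is $f(0)+O(h_1^s)$, where $h_1^s=n^{\alpha-1-s\epsilon}$. The variance is at most $c/(nr)=cn^{2\alpha-2-\epsilon}$.

The terms in $k_1$ which come from the jumps have mean modulus $O(n^{\alpha-1-\epsilon})$, by (3.1).

There remains

$$V=\frac1n\sum_ik(x_i)\phi_i(N_i).$$

Here the sum is over $r\le|x_i|\le h$, and $N_i$ counts the observations at $x_i$. We have written $t_i=t(x_i)$, $\phi_i(0)=0$ and $\phi_i(N)=Nw_{t_i}(N-1)$ for $N\ge1$. The mean is

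$$EV=\sum_iS_ik(x_i)G_{t_i}(S_i)=\frac1{Z(4\rho n)^{1-\alpha}}\sum_i\frac{S_i^\alpha}{|x_i|}\,(4\rho t_inS_i)^{1-\alpha}G_{t_i}(S_i).$$

By (1.2) and (3.5), the last sum lies between $-CH^--o(1)$ and $CH^++o(1)$. The constant subtracted in (3.7) corresponds to the midpoint of this range.

The Efron–Stein inequality [3] gives $\operatorname{Var}V\le\sum_jE(V-V_j)^2$, where $V_j$ is any function of the observations other than $X_j$. We take $V_j$ to be $V$ with $X_j$ omitted from the counts. By (3.4), $|\phi_i(m+1)-\phi_i(m)|\le cq^me^{t_i/2}$. Therefore

$$\begin{aligned}\operatorname{Var}V&\le\frac cn\sum_iS_i\,k(x_i)^2e^{t_i}\{1-(1-q^2)S_i\}^{n-1}\le c\,n^{\alpha-2}\sum_iS_i^\alpha k(x_i)^2e^{t_i}\\&\le c\,n^{2\alpha-2}\sum_i\frac{S_i^\alpha}{|x_i|}(n^\alpha|x_i|)^{\rho-1}\le c\,n^{2\alpha-2-(1-\rho)\epsilon}.\end{aligned}$$

Thus every error except the bias from $V$ is smaller than $n^{\alpha-1}$ by a power of $n$, and

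$$\sup_{\mathcal F}E|T_n-f(0)|\le\frac{C(H^++H^-)+o(1)}{2Z(4\rho n)^{1-\alpha}}.$$

Let $n\to\infty$, and then let $\epsilon\to0$, $\rho\to1$ and $H^++H^-\to\kappa_\alpha$. Together with (2.2), this gives

$$\limsup_{n\to\infty}R_n/A_n\le1\qquad(\alpha_0<\alpha\le1).\tag{3.8}$$

**4. Jumps which imitate a density, and the lower bound.** We use the duality between estimators and pairs of nearly indistinguishable priors, for which see Donoho and Liu [2] and Polyanskiy and Wu [13]. To obtain the exact constant, the priors must lose nothing against the factor $e^{t/2}$ in (3.4). Write $\pi_m(\lambda)=e^{-\lambda}\lambda^m/m!$.

LEMMA 2. *Let $\frac12<\alpha\le1$ and $\eta>0$. For $t\ge1$ there are finite measures $\nu_t^0,\nu_t^1$ on $(0,\infty)$, depending measurably on $t$, such that for $\theta=0,1$*

$$\int\lambda^{\alpha-1}d\nu_t^\theta\le\frac{(1+\eta)(4t)^{1-\alpha}}{\kappa_\alpha},\qquad\int(1+\lambda)\,d\nu_t^\theta\le c\,t^{1-\alpha},\tag{4.1}$$

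*and such that the numbers $p_m^\theta(t)=\theta\pi_m(0)+\int\pi_m\,d\nu_t^\theta$ satisfy*

$$\sum_{m\ge0}\frac{\{p_m^1(t)-p_m^0(t)\}^2}{p_m^1(t)+p_m^0(t)}\le c\,e^{-t}.\tag{4.2}$$

PROOF. It suffices to find $\rho\in(\frac12,1)$ and measures which satisfy (4.1), with $\eta/2$ in place of $\eta$, and

$$|p_m^1(t)-p_m^0(t)|\le c\,\rho^{m/2}e^{-t/2}.\tag{4.3}$$

Indeed, we may then add to both measures a small fixed multiple of $e^{-\sigma\lambda}d\lambda$, where $1+\sigma=\rho^{-1/2}$. This preserves (4.3) and leaves (4.1) true. It also makes each $p_m^\theta(t)$ at least a constant times $\rho^{m/2}$, so (4.2) follows.

If $\alpha=1$, take $\nu_t^1=0$, and let $\nu_t^0$ be the unit mass at $e^{-t}$. The left side of (4.3) is then at most $e^{-t}/m!$, which suffices.

Let $\alpha<1$. Give the space of real continuous functions on $(0,\infty)$ which vanish at both ends the norm $\|\phi\|=\sup\phi-\inf\phi$. This is equivalent to the supremum norm. Let $\mathcal V$ be the space of real even Schwartz functions whose Fourier transforms are supported in $[-1,1]$. By (1.3),

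$$|\psi(0)|\le\|u^\beta\psi\|/\kappa_\alpha\qquad(\psi\in\mathcal V).$$

The Hahn–Banach and Riesz theorems give a finite signed measure $\xi$ on $(0,\infty)$ such that $|\int\phi\,d\xi|\le\|\phi\|/\kappa_\alpha$ for all $\phi$, and

$$\psi(0)=\int u^\beta\psi(u)\,d\xi(u)\qquad(\psi\in\mathcal V).\tag{4.4}$$

Testing with $0\le\phi\le1$ shows that $\xi^+$ and $\xi^-$ each have mass at most $1/\kappa_\alpha$.

Fix $\rho\in(\frac12,1)$, and put $\tau=t/(2\rho-1)$ and $\psi_m(u)=\pi_m(u^2/4\tau)$. Direct calculation gives

$$|\psi_m(u\pm i\tau)|=e^{\tau/2}\,\pi_m\Big(\frac{u^2+\tau^2}{4\tau}\Big).$$

For $x\ge0$ we also have

$$\rho^{m/2}\pi_m(x)\le\sum_l\rho^{l/2}\pi_l(x)=e^{-(1-\sqrt\rho)x}.$$

In the Fourier integral $\hat\psi_m(\omega)=\int\psi_m(u)e^{-i\omega u}du$, move the path to $\operatorname{Im}u=-\tau\operatorname{sgn}\omega$. For $j=0,1,2$ we obtain

$$|\hat\psi_m^{(j)}(\omega)|\le\rho^{-m/2}e^{\tau/2-\tau|\omega|}\int(u^2+\tau^2)^{j/2}e^{-(1-\sqrt\rho)(u^2+\tau^2)/4\tau}du\le c\,\rho^{-m/2}e^{\tau/2-\tau|\omega|}.$$

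Let $\chi$ be real, smooth and even, equal to $1$ on $[-\rho,\rho]$ and supported in $[-1,1]$. Write $\psi_m=v_m+e_m$, where $\hat v_m=\chi\hat\psi_m$. Then $v_m\in\mathcal V$, and

$$(1+u^2)|e_m(u)|\le\int\big(|\hat e_m|+|\hat e_m''|\big)\,d\omega\le c\,\rho^{-m/2}e^{-(\rho-1/2)\tau}=c\,\rho^{-m/2}e^{-t/2}.$$

Applying (4.4) to $v_m$, we find

$$\Big|\psi_m(0)-\int u^\beta\psi_m\,d\xi\Big|\le c\,\rho^{-m/2}e^{-t/2}.\tag{4.5}$$

Now let $\nu_t^0$ and $\nu_t^1$ be the images, under $\lambda=\rho u^2/4\tau$, of

$$u^\beta e^{-(1-\rho)u^2/4\tau}\,d\xi^+(u)\quad\text{and}\quad u^\beta e^{-(1-\rho)u^2/4\tau}\,d\xi^-(u)$$

respectively. Since $\pi_m(\rho x)e^{-(1-\rho)x}=\rho^m\pi_m(x)$, the left side of (4.3) is $\rho^m$ times the left side of (4.5). This proves (4.3).

Finally, $u^\beta=(4\tau\lambda/\rho)^{1-\alpha}$. The first integral in (4.1) is therefore at most $(4\tau/\rho)^{1-\alpha}/\kappa_\alpha$, which is small enough when $\rho$ is near $1$. The second bound holds because $(1+\lambda)\lambda^{1-\alpha}e^{-(1-\rho)\lambda/\rho}$ is bounded. ∎

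We now construct the priors. Let $\alpha_0<\alpha\le1$ and $0<\eta<1$, and put $n'=(1+\eta)n$. In this section take

$$r=n^{1-2\alpha},\qquad h=\big(n^{1-\alpha}\sqrt{\log n}\,\big)^{-1/s},\qquad t(y)=\log(n^\alpha|y|\log n).$$

For large $n$ we have $r<h$, and $1\le t(y)\le2\log n$ on $I=\{r\le|y|\le h\}$. Define

$$Z=\int_I\frac{t(y)^{1-\alpha}}{|y|}\,dy\sim2D(\log n)^{2-\alpha},\qquad\delta=\frac{1-\eta}{1+\eta}\cdot\frac{\kappa_\alpha C}{(4n')^{1-\alpha}Z}.\tag{4.6}$$

Thus $\delta$ is of order $n^{\alpha-1}(\log n)^{\alpha-2}$.

Fix a probability density $f_0\in\Sigma(s,L/2)$ with $f_0(0)>0$; a sufficiently wide smooth bump will do. Let $g$ be smooth and supported in $[-1,1]$, with $0\le g\le1=g(0)$. Put $f_1(y)=f_0(y)+\delta g(y/h)$. Since $\delta h^{-s}\to0$, we have $f_1\in\Sigma(s,L)$ for large $n$.

For $\theta=0,1$, let $\{(x_i,\lambda_i)\}$ be a Poisson process on $I\times(0,\infty)$ with the $\sigma$-finite intensity

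$$n'\,\delta\,g(y/h)\,\lambda^{-1}\,\nu^\theta_{t(y)}(d\lambda)\,dy.$$

The $x_i$ are almost surely distinct. Let $\mu$ be the measure with density $f_\theta$ and jumps $S_i=\lambda_i/n'$ at the $x_i$. Let $|\mu|\ge1$ be its total mass, and put $U=\sum S_i^\alpha/|x_i|$. Campbell's formulas [7] and (4.1), together with $\lambda^{2\alpha-1}\le1+\lambda$, give

$$\begin{aligned}EU&\le(1+\eta)\,\delta\,(4n')^{1-\alpha}Z/\kappa_\alpha=(1-\eta)C,\\ \operatorname{Var}U&\le c\,\delta\,n^{1-2\alpha}r^{-1}(\log n)^{1-\alpha}=o(1),\\ E(|\mu|-1)&\le c\,\delta h(\log n)^{1-\alpha}=o(\delta).\end{aligned}\tag{4.7}$$

Division by $|\mu|$ increases neither the Hölder constant nor $U$. Hence $F=\mu/|\mu|$ belongs to $\mathcal F$ with probability tending to one. Its density at $0$ differs from $f_\theta(0)$ by $o(\delta)$ in mean.

Given $\mu$, observe a Poisson sample with intensity $n'\mu$, and record each distinct value $y$ with its multiplicity $m+1$. Now average over $\mu$ with $\theta$ fixed. By the marking theorem [7] and the identity $\pi_{m+1}(\lambda)/\lambda=\pi_m(\lambda)/(m+1)$, the pairs $(y,m)$ form a Poisson process with intensity

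$$\Lambda_\theta(y,m)=\begin{cases}\dfrac{n'}{m+1}\Big\{f_0(y)1(m=0)+\delta g(y/h)\,p_m^\theta(t(y))\Big\},&y\in I,\\[2mm]n'f_\theta(y)1(m=0),&y\notin I.\end{cases}$$

The total variation distance between the laws of two Poisson processes with finite intensities is at most the $L^2$ distance between the square roots of the intensities ([14], Chapter 3). From $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ and (4.2),

$$\sum_m\int\big(\sqrt{\Lambda_1}-\sqrt{\Lambda_0}\big)^2dy\le c\,n\delta^2r+c\,n\delta\int_Ie^{-t(y)}dy\le c\,(n^{1-\alpha}\delta)^2+c\,n^{1-\alpha}\delta.$$

The first term comes from $|y|<r$, where $f_0$ is bounded below. Both terms tend to zero, so the total variation distance does too.

Let $T_n$ be any estimator, with maximal risk $R$ over $\mathcal F$. Apply it to $n$ observations drawn at random without replacement from the Poisson sample, and move the result to the nearest point of $[f_0(0),f_1(0)]$. Call this $\tilde T$. If there are fewer than $n$ observations, an event of probability $o(1)$, put $\tilde T=f_0(0)$.

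Given $\mu$, and given that there are at least $n$ observations, those drawn are independent with distribution $F$. Also $|\tilde T-f_\theta(0)|\le\delta$ always. So (4.7) gives

$$E_\theta|\tilde T-f_\theta(0)|\le R+o(\delta)\qquad(\theta=0,1).$$

On the other hand, $|\tilde T-f_0(0)|+|\tilde T-f_1(0)|=\delta$, and the two laws of the data are at distance $o(1)$. The two expectations therefore add up to at least $(1-o(1))\delta$. Hence $R_n\ge(\frac12-o(1))\delta$. Using (4.6) and letting $\eta\to0$, we obtain

$$\liminf_{n\to\infty}R_n/A_n\ge1.\tag{4.8}$$

For $\alpha\le\alpha_0$ the classical argument applies, with no jumps at all. Take $h=n^{-1/(2s+1)}$, and a smooth $g$ supported in $[-1,1]$ with $\int g=0$ and $g(0)=1$. For a small constant $a>0$ and large $n$, the densities $f_0$ and $f_0+ah^sg(y/h)$ lie in $\Sigma(s,L)$. Their chi-square divergence is $O(a^2/n)$, so $R_n\ge ch^s$. Combining this with (2.2), (3.2), (3.8) and (4.8), we arrive at the main result.

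THEOREM 1. *Let $s,L,C>0$ and $0<\alpha\le1$. Let $R_n$ be the minimax mean absolute error for $f(0)$ over the distributions (1.1) which satisfy (1.2).*

(i) *If $\alpha=1$, then $R_n\sim C/(4\log n)$, and the estimator (2.1) attains this for all $s$ and $L$.*

(ii) *If $(s+1)/(2s+1)<\alpha<1$, then, with $\kappa_\alpha$ as in (1.3) and $\gamma=\alpha-(1-\alpha)/s$,*

$$R_n\sim\frac{(2-\alpha)\,\kappa_\alpha\,C}{\gamma^{2-\alpha}-(1-\alpha)^{2-\alpha}}\cdot\frac{1}{n^{1-\alpha}\,(4\log n)^{2-\alpha}}.$$

(iii) *If $\alpha\le(s+1)/(2s+1)$, then $R_n$ is of exact order $n^{-s/(2s+1)}$.*

**5. The weights under which a consistent estimator exists.** We now drop both smoothness and uniformity, and ask how far Murthy's condition can be weakened. Let $W$ be even, positive and continuous on $0<|y|\le1$. Let $\mathcal G(W)$ consist of the distributions (1.1) for which $f$ is continuous at $0$ and

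$$\sum_{|x_i|\le1}S_iW(x_i)<\infty.\tag{5.1}$$

Suppose first that $\int_0^1W=\infty$. Choose $0<r_j<h_j\le1$ with $h_j\to0$ and $Z_j=2\int_{r_j}^{h_j}W\to\infty$. Let $k_j=W/Z_j$ on $r_j\le|y|\le h_j$, and $k_j=0$ elsewhere. Let $j=j(n)$ tend to infinity so slowly that eventually $\sup k_j\le\sqrt n$, and put $T_n=n^{-1}\sum_lk_j(X_l)$.

For $F\in\mathcal G(W)$ we have $\int k_jf\to f(0)$, while the jumps add $O(1/Z_j)$ to the mean. Also $\operatorname{Var}T_n\le n^{-1/2}ET_n\to0$. Thus $T_n$ is consistent.

Suppose next that $\int_0^1W<\infty$, and that some sequence $T_n$ is consistent throughout $\mathcal G(W)$. We derive a contradiction by imitating a continuous law with randomly placed jumps, in the spirit of Devroye and Györfi [1]. Let $F_0$ have density $\frac14$ on $[-1,1]$ and a jump $\frac12$ at the point $2$, and put $n_0=1$. Given $F_{j-1}$ and $n_{j-1}$, choose $h_j>0$ with

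$$h_j\le2^{-j-2}/n_{j-1},\qquad\int_0^{h_j}W\le2^{-j}.$$

Transfer mass $h_j$ from the point $2$ and spread it uniformly over $[-h_j,h_j]$. The resulting distribution lies in $\mathcal G(W)$ and has density $\frac34$ at $0$. Under it, therefore, $P(T_{n_j}>\frac12)>\frac34$ for some $n_j>n_{j-1}$.

Replace the uniform piece by $J$ jumps of size $h_j/J$, placed at independent uniform points of $[-h_j,h_j]$. Averaged over these points, the law of $n_j$ observations changes by at most $n_j^2/J$ in total variation. Indeed, the two samples can be coupled to agree unless one of the $J$ points is selected twice. For large $J$ the average of $P(T_{n_j}>\frac12)$ thus exceeds $\frac23$. So the placements for which this probability exceeds $\frac12$ have probability greater than $\frac13$.

The new jumps contribute at most $2^{-j}$ on average to the series (5.1). By Markov's inequality they contribute more than $4\cdot2^{-j}$ with probability at most $\frac14$. We may therefore fix a placement, at distinct non-zero points, for which $P(T_{n_j}>\frac12)>\frac12$ and the contribution is at most $4\cdot2^{-j}$. Call the resulting distribution $F_j$.

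The total mass transferred is at most $\frac14$, and the $F_j$ converge in total variation to some $F\in\mathcal G(W)$ with density $\frac14$ on $[-1,1]$. The distance from $F_j$ to $F$ is at most $\sum_{l>j}h_l\le1/(8n_j)$. Under $F$, then, $P(T_{n_j}>\frac12)\ge\frac38$ for every $j$, although $f(0)=\frac14$. This is the desired contradiction.

THEOREM 2. *Let $W$ be even, positive and continuous on $0<|y|\le1$. There is a sequence of estimators converging in probability to $f(0)$ for every $F\in\mathcal G(W)$ if and only if $\int_0^1W(y)\,dy=\infty$.*

The weight $W(y)=1/\{|y|\log(e/|y|)\}$ shows that a condition weaker than Murthy's suffices, provided the window may change its shape with $n$. For $W\equiv1$, condition (5.1) always holds, and no consistent estimator exists. The series appears in the Lemma of [10] but is not repeated in the statement of Theorem 1 there. With no condition on the jumps, the conclusion of that theorem fails for every estimator, whether of window type or not.
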